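# Constraint Violation in Ramp-Limited Learned Dispatch: An Asymptotic Integer Power Law at Generic Operating Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned dispatch model maps ambient conditions to plant settings. If it has no memory and must respect a ramp limit $L$ whenever the conditions change at unit speed, then it must be $L$-Lipschitz. On a nonconvex plant, this can force constraint violations. We determine how the least expected violation under a cost budget behaves as $L\to\infty$. Costs and constraints may be arbitrary continuous functions. Dispatches lie in a compact convex set, and the $d$ ambient variables have a positive continuous density on a convex body.

For generic constraint limits and budgets, the least violation stays bounded away from zero, is eventually zero, or equals $(\kappa+o(1))L^{-k}$ for some $\kappa>0$ and some **integer** $1\le k\le d$. The exponent $k$ is topological, and the violations of asymptotically optimal policies concentrate on a rectifiable set of codimension $k$. Whether zero violation is attainable is undecidable for ReLU plant models, even when $d=2$.

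We then study deterministic online algorithms in continuous time. With a sufficiently large finite ramp limit, memory removes all violations whenever $k\ge2$. Without a budget, and apart from two constraint limits, the optimal worst-case violation rate is bounded away from zero, is $\Theta(1/L)$, or is eventually zero.

# 1. INTRODUCTION

## 1.1 Motivation

A machine learning (ML) model that operates a power plant must produce settings that satisfy the plant's operating constraints and change no faster than the equipment can ramp. Chen's thesis [7] studies these requirements in two separate settings. Its first part trades ramp capacity against constraint violation when the feasible region is convex. Its second part trains a memoryless network against a nonconvex, black-box model of a co-generation plant, and finds an empirical frontier between profit and violation. Imposing ramp limits on that network is left as future work.

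Combining the two settings creates a difficulty that better training cannot resolve. Every ambient condition may admit a feasible dispatch although no continuous choice of feasible dispatches exists. A generator with a prohibited operating zone, for example, must sometimes cross that zone. We ask how much violation is unavoidable on a general plant, how quickly faster ramping reduces it, and which architectures attain the limit.

## 1.2 Related Work

**Online Optimization with Ramp Constraints.** Badiei et al. [4] and Shi et al. [21] give competitive guarantees under ramp limits, and Christianson et al. [8] plan dispatch so that it remains feasible. These works concern convex dispatch problems, as does the theory in [7].

**Enforcing Constraints in Neural Networks.** Gauge maps [24] enforce polyhedral constraints, and homeomorphic projection [15] handles sets homeomorphic to a ball. Zhu et al. [25] construct an affine rule that supplies interior points for nonconvex power-flow constraints. These methods exploit structure that permits feasibility. We also treat plants on which every continuous policy fails.

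**Topological Obstructions in Learning.** Tanielian et al. [23] and Salmona et al. [20] use Gaussian isoperimetry to show that a Lipschitz generative model must place mass between separated modes. This is the analogue of our case $k=1$. Kvalheim and Sontag [14] show that topological errors of autoencoders can be confined to sets of small measure. We know of no earlier matching rates for general input-dependent constraints.

**Variational Problems with Defects.** Energy is known to concentrate on lower-dimensional sets in phase transitions [18] and in Ginzburg–Landau models [1, 6]. The latter results use an integral gradient penalty and a fixed target manifold satisfying connectivity assumptions. Our gradient bound is pointwise, and our feasible sets may have arbitrary topology that changes with the input.

We borrow several ideas from geometry. Restricting a map to the skeleton of a well-placed grid goes back to Federer and Fleming [10] and is central to the theory of Sobolev maps [5, 13]. Adapting grids to a rectifiable set while projecting away an unrectifiable one comes from work on Plateau's problem [2, 11]. The tiling behind our input layer is Edelsbrunner's mixed complex [9].

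## 1.3 Our Contributions

Chapter 2 concerns memoryless policies, under the continuity and compactness assumptions of Section 2.1. As the constraint limit and the budget are relaxed together, Theorem 1 gives the order of the optimal violation at all but $d+1$ values. Our main result, Theorem 2, holds at all but countably many values with exponent $1\le k\le d$. It shows that a leading constant exists, describes where optimal policies fail, and approaches the constant using one fixed policy behind a one-parameter input layer. We also show that every exponent $1,\dots,d$ occurs, that exceptional values must be excluded, and that the exponent is not computable.

Chapter 3 concerns deterministic online algorithms. Theorem 3 converts any $L$-Lipschitz model whose average violation is a sufficiently small multiple of $1/L$ into an algorithm that never violates slightly relaxed constraints. The conversion multiplies the ramp limit by a constant and slightly increases the expected cost. Theorem 4 classifies the worst-case violation rates when cost is ignored.

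## 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $B(y,s)$ for an open ball, and $\mathcal H^m$ for Hausdorff measure. An integral over a polytope $\sigma$ is taken with respect to $\mathcal H^{\dim\sigma}$. A measure is *$m$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^m$ and is carried by countably many $C^1$ submanifolds of dimension $m$. For $m=0$, this means purely atomic. Constants $C$ depend only on the problem data and may change between lines. Subscripts indicate further dependence.

# 2. MEMORYLESS DISPATCH WITH RAMP AND NONCONVEX FEASIBILITY CONSTRAINTS

We first construct an input layer that compresses the region on which a policy fails. Placing it on a random lattice determines the exponent. Adapting the lattice to the violations of nearly optimal policies then gives the leading constant.

## 2.1 Model and Preliminaries

Ambient conditions $\theta$ lie in a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Their probability density $\rho$ is continuous and positive on $\Omega$. Dispatches lie in a compact convex set $\mathcal X\subset\mathbb R^n$, equipped with any norm $\|\cdot\|$. The cost $f$ and the constraint function $h$ are continuous on $\Omega\times\mathcal X$. A dispatch is feasible at limit $r$ if $h(\theta,x)\le r$. Without loss of generality, $0\in\operatorname{int}\Omega$ and $f\ge0$.

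Violation is measured by a nondecreasing function $\ell:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. The choices $\ell(s)=\mathbf 1_{s>0}$ and $\ell(s)=\max\{s,0\}$ give its probability and its expected size. For a policy $\pi:\Omega\to\mathcal X$, define

$$\operatorname{cost}(\pi)=\int_\Omega f(\theta,\pi(\theta))\rho(\theta)\,d\theta,\qquad \operatorname{viol}_r(\pi)=\int_\Omega \ell\big(h(\theta,\pi(\theta))-r\big)\rho(\theta)\,d\theta .$$

A *specification* is a pair $p=(r,b)$, and we write $p+\delta=(r+\delta,b+\delta)$. We study

$$V(L;p)=\inf\{\operatorname{viol}_r(\pi):\ \pi\text{ is }L\text{-Lipschitz},\ \operatorname{cost}(\pi)\le b\},$$

with $\inf\emptyset=\infty$. Taking $b>\max f$ removes the budget.

### Application to Energy Dispatch

A policy obeys the ramp limit $L$ on every 1-Lipschitz ambient path exactly when it is $L$-Lipschitz. Thus $L$ compares the speed of the plant with that of its environment. A weighted maximum norm gives separate limits for the generators, and several operating constraints can be combined by taking their maximum.

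To impose an exact balance $\mathbf 1^Tx=s(\theta)$ with Lipschitz demand $s$, write $x=s(\theta)\mathbf 1/n+x'$ and let the policy choose $x'\perp\mathbf 1$. This changes Lipschitz constants by a bounded additive amount, so it does not affect our asymptotics.

### The Index of a Specification

For $1\le j\le d$, call $p$ *$j$-solvable* if there are a finite union $Z$ of affine subspaces of dimension at most $d-j$ and a continuous policy on $\Omega\setminus Z$ that is feasible throughout $\Omega\setminus Z$ and has cost at most $b$. For $j=d+1$, we require $Z=\emptyset$.

The *index* $k(p)$ is the largest such $j$, or $0$ if there is none. It measures how small the discontinuity set of a feasible policy can be, and it does not involve $L$ or $\ell$.

Call $p$ *regular* if $k(p-\delta)=k(p+\delta)$ for some $\delta>0$. Along a *diagonal line* $\{p+\delta:\delta\in\mathbb R\}$, the index is nondecreasing with values in $\{0,\dots,d+1\}$. Each such line therefore contains at most $d+1$ irregular points.

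## 2.2 A Soft Nearest-Neighbor Layer

A *codebook* is a finite set $S\subset\Omega$, together with a number $\tau$ such that every point of $\Omega$ is within $\tau$ of $S$. For $y\in\mathbb R^d$, let $N(y)$ be the set of nearest codewords. When there is only one, call it $v(y)$.

Each set $N$ that occurs defines a Delaunay *cell* $\sigma=\operatorname{conv}N$ and a dual Voronoi face $\sigma^*=\{y:N(y)=N\}$. These are orthogonal and have complementary dimensions. Call $\sigma$ *active* if $\overline{\sigma^*}$ meets $\Omega$, and put

$$w_\sigma=\mathcal H^{d-\dim\sigma}(\overline{\sigma^*}\cap\Omega).$$

Every point of $\sigma$ is within $\tau$ of every point of $\overline{\sigma^*}\cap\Omega$, so $w_\sigma\le C\tau^{d-\dim\sigma}$. We also define

$$\operatorname{cost}_S(\pi)=\int_\Omega f\big(\theta,\pi(v(\theta))\big)\rho(\theta)\,d\theta .$$

**Lemma 1.** *For $0<\lambda\le1/2$, every $\theta\in\mathbb R^d$ has a unique representation*

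$$\theta=(1-\lambda)y+\lambda z,\qquad z\in\operatorname{conv}N(y).$$

*The map $\Phi_\lambda(\theta)=z$ has the following properties.*

*(a) It is $1/\lambda$-Lipschitz and jointly continuous in $(\lambda,\theta)$. For $\theta\in\Omega$, we have $|z-\theta|\le\tau$ and $|y-\theta|\le2\lambda\tau$.*

*(b) For small $\lambda$, the cell $\operatorname{conv}N(y)$ is active for all $\theta\in\Omega$. For almost every $\theta\in\Omega$, we have $\Phi_\lambda(\theta)=v(\theta)$ once $\lambda$ is small enough.*

*(c) If a bounded Borel function $g\ge0$ vanishes on all active cells of dimension less than $j$, where $j\le d$, then*

$$\limsup_{\lambda\to0}\ \lambda^{-j}\int_\Omega g(\Phi_\lambda(\theta))\,d\theta\ \le\sum_{\dim\sigma=j}w_\sigma\int_\sigma g .$$

*Proof of Lemma 1.* The convex function $\psi(y)=\max_{v\in S}(\langle v,y\rangle-|v|^2/2)$ has $\partial\psi(y)=\operatorname{conv}N(y)$. The representation says that $y$ minimizes the strongly convex function $\frac{1-\lambda}2|y|^2+\lambda\psi(y)-\langle\theta,y\rangle$. It therefore exists and is unique.

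Monotonicity of $\partial\psi$ gives $\langle\theta-\theta',z-z'\rangle\ge\lambda|z-z'|^2$, which proves the Lipschitz bound. Joint continuity follows from uniqueness, because $\partial\psi$ is bounded and has a closed graph. For $\theta\in\Omega$,

$$|z-y|\le\operatorname{dist}(y,S)\le\tau+|y-\theta|=\tau+\lambda|z-y|.$$

This gives both distance bounds in (a). The second bound implies (b), since there are finitely many cells and the dual of an inactive cell has positive distance from $\Omega$.

The sets $(1-\lambda)\sigma^*+\lambda\sigma$ partition $\mathbb R^d$. By orthogonality, the map $(y,z)\mapsto\theta$ on $\sigma^*\times\sigma$ has Jacobian $(1-\lambda)^{d-\dim\sigma}\lambda^{\dim\sigma}$. Only points $y$ within $2\lambda\tau$ of $\Omega$ contribute to the integral. An active cell therefore contributes at most $\lambda^{\dim\sigma}(w_\sigma+o(1))\int_\sigma g$, which proves (c). □

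For $1\le j\le d+1$, a *$j$-scaffold* for $p$ is a Lipschitz policy $\pi$ and a codebook such that:

- $\operatorname{cost}_S(\pi)<b$;
- $h(\theta,\pi(z))\le r$ whenever $z$ lies in an active cell of dimension less than $j$, $\theta\in\Omega$, and $|\theta-z|\le2\tau$.

**Lemma 2.** *If $p$ has a $j$-scaffold, then $p$ is $j$-solvable and $V(L;p)=O(L^{-j})$. If $j=d+1$, then $V(L;p)=0$ for all large $L$.*

*Proof of Lemma 2.* Let $L_0>0$ be a Lipschitz constant for $\pi$, and put $\lambda=L_0/L$. The policy $\pi\circ\Phi_\lambda$ is $L$-Lipschitz, and its cost tends to $\operatorname{cost}_S(\pi)<b$. It is feasible wherever $\Phi_\lambda$ lands in an active cell of dimension less than $j$. Apply Lemma 1(c) to the indicator of the complement of these cells, or Lemma 1(b) if $j=d+1$. This gives the claims about $V$.

For solvability, let $Z$ be the union of the affine hulls of the faces $\sigma^*$ with $\dim\sigma\ge j$. On $\Omega\setminus Z$, use the policy $\pi(\Phi_{\lambda(\theta)}(\theta))$, where

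$$\lambda(\theta)=\min\{\lambda_0,\ \operatorname{dist}(\theta,Z)/(3\tau)\}.$$

By Lemma 1(a), this policy is continuous and the corresponding point $y$ is outside $Z$. For small $\lambda_0$, it is therefore feasible, and its cost is below $b$ by dominated convergence. □

## 2.3 Tradeoff Between Ramp Limit and Constraint Violation

### Random Codebooks

Fix a small mesh $a>0$ and a large number $K$. Tile $\mathbb R^d$ by a grid of closed cubes of side $Ka$. We also allow the single tile $\mathbb R^d$, written $K=\infty$. Give each tile $Q$ that meets $\Omega$ a rotation $O_Q$ and a shift $\xi_Q\in[0,1)^d$. With $\Omega_a=(1-a)\Omega$, set

$$\Lambda_Q=aO_Q(\mathbb Z^d+\xi_Q),\qquad S=\bigcup_Q\big(\Lambda_Q\cap\operatorname{int}Q\cap\Omega_a\big).$$

A *lattice face of $Q$* is a face of the cubical grid of $\Lambda_Q$ that is contained in $Q\cap\Omega$.

By convexity, every point of $\Omega$ is within $Ca$ of a ball of radius $2da$ inside $\Omega_a$. That ball contains a ball of radius $\sqrt d\,a$ inside one tile, and hence contains a codeword. We can therefore take $\tau=C_0a$, where $C_0\ge\sqrt d$ depends only on $\Omega$.

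Call an active cell *inner* if $B(y,5\tau)\subset\operatorname{int}Q\cap\Omega_a$ for some tile $Q$ and some $y\in\overline{\sigma^*}\cap\Omega$. On $B(y,3\tau)$, nearest points in $S$ and in $\Lambda_Q$ then agree. Thus an inner cell is a lattice face of $Q$, and

$$w_\sigma\le a^{d-\dim\sigma}.\tag{2.1}$$

The other active cells are *seam cells*. They lie in the compact set $U$ of points of $\Omega_a$ within $6\tau$ of a tile boundary or of $\partial\Omega_a$.

Given a policy $\pi$ and a number $\eta>0$, define

$$g(\theta)=\ell\big(h(\theta,\pi(\theta))-r\big)\rho(\theta),\qquad D=\{\theta\in\Omega:h(\theta,\pi(\theta))>r+2\eta\},$$

$$F_Q=a^d\sum_{v\in S\cap Q}f(v,\pi(v))\rho(v).\tag{2.2}$$

Extend $g$ by zero outside $\Omega$. For a uniform shift, $\mathbb EF_Q\le\int_{Q\cap\Omega}f(\theta,\pi(\theta))\rho(\theta)\,d\theta$.

**Lemma 3.** *Let $\pi$ be $L$-Lipschitz with $L\ge1$, and let $0\le j\le d$. Suppose the shifts are independent, with densities at most $\beta$.*

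*(a) For any Borel set $A$, the probability that $D$ meets an active cell or lattice face of dimension at most $j$ contained in $A$ is at most $C_\eta\beta a^{-d}(1+aL)^j\int_A g$.*

*(b) The expected sum of $w_\sigma\int_\sigma g$ over seam cells of dimension $j$ is at most $C\beta\int_U g$.*

*(c) We have $\operatorname{cost}_S(\pi)\le\sum_QF_Q+C/K+o(1)$ as $a\to0$, uniformly over these codebooks and over all maps $\pi:S\to\mathcal X$.*

*Proof of Lemma 3.* Label the lattice points that can fall in $Q$ by pairs $(Q,u)$ with $u\in\mathbb Z^d$. Call a $(j+1)$-tuple of labels, with repetitions allowed, *close* if its points have diameter at most $2\tau$ for some shifts. Whatever the shifts, the hull of a close tuple stays in a fixed ball of radius $Ca$. These balls overlap at most $C$ times. By Carathéodory's theorem, every cell or face in (a) or (b) is a union of such hulls.

Fix a convex combination of a close tuple. Some tile carries total weight at least $1/(j+1)$. Conditioning on the other shifts shows that the resulting random point has density at most $C\beta a^{-d}$.

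For (a), uniform continuity gives $\gamma>0$, depending only on $h$ and $\eta$, such that $g\ge\ell(\eta)\min\rho$ at all points of $\Omega$ within $\gamma/L$ of $D$. Each hull has a $(\gamma/L)$-net consisting of at most $C_\eta(1+aL)^j$ fixed convex combinations. If the hull lies in $A\cap\Omega$ and meets $D$, then $g\mathbf 1_A\ge\ell(\eta)\min\rho$ at a net point. Summing over net points and tuples and applying Markov's inequality proves (a).

For (b), the $\mathcal H^j$-integral of $g\mathbf 1_U$ over a hull is at most $Ca^j$ times its average over convex combinations. Also $w_\sigma\le Ca^{d-j}$, and at most $C$ active cells share a vertex. The density and overlap bounds now give (b).

For (c), uniform continuity gives $\operatorname{cost}_S(\pi)\le\sum_{v\in S}w_{\{v\}}f(v,\pi(v))\rho(v)+o(1)$. Use (2.1) for inner codewords. The Voronoi regions of the others, intersected with $\Omega$, lie within $\tau$ of $U$. Their total volume is at most $C/K+o(1)$. □

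### The Exponent

We repeatedly use the following form of Markov's inequality. If $Y\ge0$ and $0<\epsilon\le1$, then

$$\Pr\big[Y\le(1+\epsilon)\mathbb EY\big]\ge\epsilon/2.\tag{2.3}$$

**Proposition 1.** *For every $\delta>0$, there is $c_\delta>0$ such that, for $1\le j\le d+1$, either of the following conditions gives a $j$-scaffold for $p+\delta$.*

*(i) The specification $p$ is $j$-solvable.*

*(ii) Some $L$-Lipschitz policy $\pi$, with $L\ge1$, has $\operatorname{cost}(\pi)\le b$ and $\operatorname{viol}_r(\pi)\le c_\delta L^{-(j-1)}$.*

*In case (ii), the scaffold uses $\pi$ itself and a lattice whose mesh depends only on $\delta$ and the problem data.*

*Proof of Proposition 1.* Use a single tile with a uniform shift, and let $\eta=\delta/4$. Choose $\epsilon\in(0,1]$ with $\epsilon\max f\le\eta$. Choose $a$ so small that the error in Lemma 3(c) is at most $\eta$, and that moving $\theta$ by at most $2\tau$ changes $h$ by at most $\eta$. In either case, (2.3) shows that the given policy has $\operatorname{cost}_S\le b+2\eta$ with probability at least $\epsilon/2$.

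In case (ii), Lemma 3(a) bounds the probability that $D$ meets an active cell of dimension less than $j$ by $C_\delta c_\delta$. Choose $c_\delta$ to make this less than $\epsilon/2$. Some shift then satisfies the cost bound and has $h(z,\pi(z))\le r+2\eta$ on all those cells. This gives a scaffold for $p+\delta$.

In case (i), a random translate of a simplex of dimension at most $j-1$ almost surely misses $Z$. Fix a shift for which the cost bound holds and all active cells of dimension less than $j$ miss $Z$. The given policy is continuous on their compact union, which contains $S$. Approximate it uniformly there by a polynomial map, and project onto $\mathcal X$. A sufficiently close approximation changes $f$ and $h$ by at most $\eta$ and gives a scaffold. □

Case (ii) explains why the exponents are integers. A single policy with violation below a small multiple of $L^{-(j-1)}$ yields a family with violation $O(L^{-j})$ at a slightly relaxed specification.

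**Theorem 1.** *Let $p$ be regular, with index $k$. If $k=0$, then $V(L;p)$ is bounded away from zero. If $k=d+1$, then $V(L;p)=0$ for all large $L$. Otherwise,*

$$V(L;p)=\Theta(L^{-k})\qquad\text{as }L\to\infty.$$

*Proof of Theorem 1.* Choose $\delta>0$ with $k(p-\delta)=k(p+\delta)=k$. If $k\ge1$, Proposition 1(i) at $p-\delta$ and Lemma 2 give the upper bound. If $k\le d$ and $V(L;p)<c_\delta L^{-k}$ for some $L\ge1$, then Proposition 1(ii) and Lemma 2 make $p+\delta$ a $(k+1)$-solvable specification. This contradicts $k(p+\delta)=k$. □

## 2.4 The Leading Constant and the Location of Violations

A random lattice has $\binom dk$ orientations of $k$-faces, and each orientation sees the full violation on average. This loses a constant factor. To remove the loss, we arrange that at most one orientation contributes appreciably in each tile.

We use three classical facts for $1\le m<d$ [16, Theorems 6.9, 15.6, 15.21 and 18.1].

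1. For a finite Borel measure $\mu$, the set where $\limsup_{s\to0}s^{-m}\mu(B(y,s))>0$ has $\sigma$-finite $\mathcal H^m$ measure.
2. A Borel set of finite $\mathcal H^m$ measure splits into a Borel part covered by countably many $C^1$ $m$-submanifolds and a purely $m$-unrectifiable part.
3. The latter part has a null projection onto almost every $m$-plane. This is the Besicovitch–Federer theorem.

**Lemma 4.** *Let $\mu$ be a finite Borel measure on $\Omega$, and let $0\le m<d$. There is an $m$-rectifiable measure $\mu_{\rm rec}\le\mu$ with the following property. For every $\epsilon>0$, there are disjoint compact sets $E_0,\dots,E_J$ that carry all but $\epsilon$ of the mass of $\mu$ and satisfy:*

*(a) $\mu(B(y,s))=o(s^m)$ as $s\to0$, uniformly over $y\in E_0$;*

*(b) $E_1$ is Lebesgue null, has a null projection onto almost every $m$-plane, and is empty if $m=0$;*

*(c) each of $E_2,\dots,E_J$ lies in a $C^1$ $m$-submanifold, and their total mass is at most $\mu_{\rm rec}(\Omega)$.*

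*Proof of Lemma 4.* Split the set of positive upper density as above. Move into the unrectifiable part an $\mathcal H^m$-null set that carries the singular part of $\mu$ on the rectifiable part. Let $\mu_{\rm rec}$ be the restriction of $\mu$ to what remains of the rectifiable part. If $m=0$, take the atomic part of $\mu$. Egorov's theorem on the set of zero density, together with inner regularity, gives the compact sets. □

**Proposition 2.** *Let $1\le j\le d$ and $m=d-j$. Suppose that $L_i\to\infty$ and that $\pi_i$ is $L_i$-Lipschitz with cost at most $b$. Define $g_i$ by (2.2), and suppose the measures $\mu_i=L_i^jg_i\,d\theta$ converge weakly to a finite measure $\mu$.*

*Then, for any $\delta,\epsilon'>0$, there are an index $i$ and a codebook such that, for all large $L$, the policy $\pi_i\circ\Phi_{L_i/L}$ has cost at most $b+\delta$ and*

$$\operatorname{viol}_{r+\delta}(\pi_i\circ\Phi_{L_i/L})\le\big(\mu_{\rm rec}(\Omega)+\epsilon'\big)L^{-j}.$$

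*Proof of Proposition 2.* Put $\eta=\delta/3$, and let $D_i$ be the set in (2.2) for $\pi_i$. Fix a small $\epsilon\in(0,1)$. Take the sets from Lemma 4 so that their union $E$ satisfies $\mu(\Omega\setminus E)\le\epsilon^2$.

**Step 1: choose the tiles.** Choose $K$ large, then $a$ small, and then the position of the tiling, so that $1/K\le\epsilon$ and

$$\mu(U)\le\epsilon^2.\tag{2.4}$$

This is possible for two reasons. Under a random translation of the tiling, a given point is within $6\tau$ of a tile boundary with probability at most $C/K$. The rest of $U$ lies in $\{\theta\in\operatorname{int}\Omega:\operatorname{dist}(\theta,\partial\Omega)\le Ca\}$, whose mass tends to zero with $a$.

We impose further smallness conditions on $a$ here and in Step 2. With $K$ fixed, they hold uniformly in the position of the tiling. We require that:

- each tile meets at most one of $E_0,\dots,E_J$;
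- the tiles meeting the compact null set $E_1\cup\dots\cup E_J$ have total volume at most $\epsilon$;
- the $o(1)$ term in Lemma 3(c) is at most $\epsilon$;
- moving $\theta$ by at most $\tau$ changes $h$ by at most $\eta$, and changes $\rho$ by a factor of at most $1+\epsilon$.

Call a tile *diffuse* if it meets $E_0$, *rough* if it meets $E_1$, *smooth* if it meets one of $E_2,\dots,E_J$, and *empty* otherwise.

**Step 2: choose the rotations.** Let $I$ be a set of $j$ lattice axes, and let $P_I$ project onto the other $m$ axes. For a compact set $A$ and a uniform shift,

$$\Pr[\text{a lattice }j\text{-face parallel to }I\text{ meets }A]\le a^{-m}\mathcal H^m(P_IA).\tag{2.5}$$

Indeed, the right side is the expected number of points of the projected lattice in $P_IA$.

In a rough tile, choose a rotation for which every $P_IE_1$ is null. Almost every rotation has this property.

In a smooth tile, align $m$ axes with the tangent plane at a point of $E\cap Q$, and let $I_Q$ be the set of normal axes. The set $E\cap Q$ lies within $o(a)$ of this plane, uniformly over tiles, by compactness and $C^1$ regularity. For $I\ne I_Q$, the range of $P_I$ contains a normal axis. Hence $\mathcal H^m(P_I(E\cap Q))=o(a^m)$.

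Use arbitrary rotations elsewhere. For diffuse tiles, Lemma 4(a) gives $\mu(Q)=o(a^m)$ uniformly.

Now let $W$ be a sufficiently thin open neighborhood of $E$, disjoint from all empty tiles. As its width tends to zero, the compact sets $\overline W\cap Q$ decrease to $E\cap Q$, and their projections decrease to those of $E\cap Q$. Consequently, for small $a$, thin $W$ and large $i$, the following condition fails with probability at most $\epsilon/8$ in each tile.

> **(A)** In a diffuse tile, no lattice $j$-face meets $D_i$. In any other tile, no lattice $j$-face meets $W$, except possibly the faces parallel to $I_Q$ in a smooth tile.

For rough and smooth tiles, this follows from (2.5). For diffuse tiles, Lemma 3(a) bounds the failure probability by $C_\eta a^{-m}\mu_i(Q)$ once $aL_i\ge1$, and $\limsup_i\mu_i(Q)\le\mu(Q)$.

**Step 3: find many good shifts.** Define

$$G_Q(I,A)=a^mL_i^j\sum_\sigma\int_\sigma g_i\mathbf 1_A,$$

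where the sum is over the lattice $j$-faces of $Q$ parallel to $I$. Fubini's theorem gives $\mathbb EG_Q(I,A)\le\mu_i(Q\cap A)$ for a uniform shift. Consider two more conditions.

> **(B)** $\displaystyle\sum_IG_Q(I,\Omega\setminus W)\le\frac8\epsilon\binom dj\mu_i(Q\setminus W)$.
>
> **(C)** In a smooth tile, $G_Q(I_Q,Q)\le(1+\epsilon)\mu_i(Q)$. In a diffuse or empty tile, $F_Q\le(1+\epsilon)\int_{Q\cap\Omega}f(\theta,\pi_i(\theta))\rho(\theta)\,d\theta$.

Condition (B) fails with probability at most $\epsilon/8$. Condition (C) imposes at most one inequality on each tile, so it holds with probability at least $\epsilon/2$ by (2.3). The shifts satisfying all three conditions therefore have measure at least $\epsilon/4$.

**Step 4: join the lattices.** Sample each shift independently and uniformly from its good set. Lemma 3 applies with $\beta=4/\epsilon$.

The probability that an active cell of dimension less than $j$ meets $D_i$ is at most $C_{\eta,a,\epsilon}\mu_i(\Omega)/L_i$, which tends to zero. With probability at least $1/2$, the seam sum is at most twice the bound in Lemma 3(b). For large $i$, we can therefore fix shifts for which those cells avoid $D_i$ and this seam bound holds.

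Let $Y$ be the union of the smooth tiles. Applying (2.1) and (A)–(C) to the inner cells, and adding the seam cells, gives

$$L_i^j\sum_{\dim\sigma=j}w_\sigma\int_\sigma g_i\mathbf 1_{D_i}\ \le\ (1+\epsilon)\mu_i(Y)+\frac C\epsilon\big(\mu_i(\Omega\setminus W)+\mu_i(U)\big).$$

The three sets on the right are closed. Since $Y$ misses $E_0$ and $E_1$, we have $\mu(Y)\le\mu_{\rm rec}(\Omega)+\epsilon^2$. Weak convergence and (2.4) now give, for large $i$,

$$L_i^j\sum_{\dim\sigma=j}w_\sigma\int_\sigma g_i\mathbf 1_{D_i}\ \le\ (1+\epsilon)\mu_{\rm rec}(\Omega)+C\epsilon.\tag{2.6}$$

Every tile satisfies $F_Q\le C\operatorname{vol}(Q)$, so rough and smooth tiles contribute at most $C\epsilon$ to $\sum_QF_Q$. Condition (C) and Lemma 3(c) then give $\operatorname{cost}_S(\pi_i)\le b+C\epsilon$.

**Step 5: apply the layer.** Fix this $i$ and this codebook. For $z=\Phi_\lambda(\theta)$, the last requirement in Step 1 gives

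$$\ell\big(h(\theta,\pi_i(z))-r-\delta\big)\rho(\theta)\le(1+\epsilon)g_i(z)\mathbf 1_{D_i}(z).$$

The function $g_i\mathbf 1_{D_i}$ vanishes on active cells of dimension less than $j$. Lemma 1(c), with $\lambda=L_i/L$, and (2.6) yield

$$\limsup_{L\to\infty}L^j\operatorname{viol}_{r+\delta}(\pi_i\circ\Phi_{L_i/L})\le(1+\epsilon)^2\mu_{\rm rec}(\Omega)+C\epsilon .$$

The cost tends to $\operatorname{cost}_S(\pi_i)$. The constants $C$ do not depend on $\epsilon$, so taking $\epsilon$ small proves the proposition. □

**Theorem 2.** *On every diagonal line, all but countably many specifications $p$ with index $k\in\{1,\dots,d\}$ have the following properties.*

*(a) There is $\kappa\in(0,\infty)$ such that*

$$V(L;p)=(\kappa+o(1))L^{-k}\qquad\text{as }L\to\infty.$$

*(b) Suppose that $L_i\to\infty$, that $\pi_i$ is $L_i$-Lipschitz and within budget, and that $L_i^k\operatorname{viol}_r(\pi_i)\to\kappa$. Then every weak limit point of the violation measures $L_i^kg_i\,d\theta$ is $(d-k)$-rectifiable.*

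*(c) For every $\epsilon>0$, there are a constant $L_0$, one $L_0$-Lipschitz policy $\pi$ and one codebook such that, for all large $L$, the policy $\pi\circ\Phi_{L_0/L}$ is within budget and has violation at most $(\kappa+\epsilon)L^{-k}$.*

*Proof of Theorem 2.* The regular points of index $k$ on the line form an open interval. On it, let $\underline\kappa(p)$ and $\overline\kappa(p)$ be the lower and upper limits of $L^kV(L;p)$. They are nonincreasing along the line, and they are positive and finite by Theorem 1.

Take policies that realize $\underline\kappa(p)$, and pass to a weakly convergent subsequence of their violation measures. The limit has mass $\underline\kappa(p)$. Proposition 2 gives

$$\overline\kappa(p+\delta)\le\underline\kappa(p)\qquad\text{for all small }\delta>0.$$

Now let $p$ be a continuity point of the monotone function $\underline\kappa$. This excludes only countably many points. Letting $\delta\to0$ in $\overline\kappa(p)\le\underline\kappa(p-\delta)$ proves (a). Applying Proposition 2 at $p-\delta$, for small $\delta$, proves (c).

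For a limit point $\mu$ as in (b), Proposition 2 gives

$$\underline\kappa(p+\delta)\le\mu_{\rm rec}(\Omega)\le\mu(\Omega)=\kappa.$$

Letting $\delta\to0$ shows that $\mu=\mu_{\rm rec}$. □

Part (a) is unchanged if policies must be ReLU networks of unrestricted size. To see this, extend an $L$-Lipschitz policy by projection onto $\Omega$, mollify it, and interpolate on a fine regular triangulation. The result is an arbitrarily close, $(L+1)$-Lipschitz, piecewise linear policy with values in $\mathcal X$, and hence a ReLU network [3]. The optimum over networks thus lies between $V(L;p)$ and $V(L-1;p-\delta)$ for every $\delta>0$.

## 2.5 Examples and Limits of Computation

In this section, $\rho$ is uniform, there is no budget, and $V$ is the violation probability. We first show that every exponent occurs. In the following plant, $k$ units follow set points while avoiding a joint prohibited zone.

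**Proposition 3.** *Let $1\le k\le d$, $\Omega=[-1,1]^d$ and $\mathcal X=[-1,1]^k$, with the Euclidean norm. Put $\theta'=(\theta_1,\dots,\theta_k)$ and*

$$h(\theta,x)=\max\{|x-\theta'|-\tfrac12,\ \tfrac18-|x|\}.$$

*Let $|r|<1/16$ and $R=1/8-r$. For all large $L$, we have $V=\omega_k\,(R/(2L))^k$, where $\omega_k$ is the volume of the unit $k$-ball.*

*Proof of Proposition 3.* The radial policy with direction $\theta'$ and length $\max\{|\theta'|,\min\{L|\theta'|,R\}\}$ is $L$-Lipschitz for $L\ge1$. It fails exactly when $|\theta'|<R/L$, which gives the upper bound.

For the lower bound, fix the last $d-k$ coordinates. Suppose that $|\pi-\theta'|\le5/8$ on some sphere $|\theta'|=s$ with $7/8\le s\le1$. By Brouwer degree, the image of $\pi$ contains $B(0,R)$. The preimage of this ball is infeasible and has volume at least $\omega_k(R/L)^k$.

Otherwise, every such sphere has a point where $|\pi-\theta'|>5/8$, and the policy fails within distance $1/(16(L+1))$ of it. Among these balls, a number proportional to $L$ are disjoint. Their volume inside the cube is at least a constant times $L^{1-k}$, which exceeds $\omega_k(R/L)^k$ for large $L$. Integrating over the fixed coordinates finishes the proof. □

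Regularity cannot be dropped from Theorem 1. Take $\Omega=\mathcal X=[0,1]$, $h=|x-\theta^\alpha|$ with $0<\alpha<1$, and $r=0$. Almost everywhere on the set where a policy equals $\theta^\alpha$, their derivatives agree. Hence $V=(\alpha/L)^{1/(1-\alpha)}$ for $L\ge1$, with equality attained by holding the policy constant near zero. Every real exponent above one therefore occurs at an irregular point.

The next proof adapts the use of loop contractibility by Gafni and Koutsoupias [12].

**Proposition 4.** *Let $d=2$. Given a rational ReLU network $h$ and a regular rational limit $r$, it is undecidable whether $V=0$ for large $L$ or $V=\Theta(L^{-2})$, even under the promise that one of these holds.*

*Proof of Proposition 4.* By the Novikov–Boone theorem [19], some finitely presented group has an undecidable word problem. There is therefore a finite simplicial complex $\mathcal K$ in which contractibility of edge loops is undecidable. Realize it as a subcomplex of a standard simplex $\mathcal X$, with the 1-norm. Fix a rational $r_0>0$ such that the closed $r_0$-neighborhood of $\mathcal K$ retracts onto $\mathcal K$.

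Let $\Omega=[-1,1]^2$. Given an edge loop, construct a rational piecewise linear map $\gamma:\Omega\to\mathcal X$ that traces the loop on $\partial\Omega$ and sends the collar $\{\|\theta\|_\infty\ge1/2\}$ into $\mathcal K$. This can be done simplicially on the collar and by coning inside. Define

$$h(\theta,x)=\max\big\{\operatorname{dist}(x,\mathcal K),\ \|x-\gamma(\theta)\|_1-4(1-\|\theta\|_\infty)\big\}.$$

This function is piecewise linear, and a ReLU network for it can be computed [3].

Using $\gamma$ on the collar and extending radially inward gives $h\le0$ away from the origin. So the index is at least $2$ for $r\ge0$. If the loop contracts, filling the inner square by a contraction gives index $3$. Conversely, suppose a continuous policy has $h\le r_0$ everywhere. Its boundary loop is homotopic to the given loop within the retracting neighborhood, so the given loop contracts. Thus $r=r_0/2$ is regular, and its index is $3$ or $2$ according to whether the loop contracts. Theorem 1 completes the reduction. □

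# 3. ONLINE ALGORITHMS THAT ENFORCE NONCONVEX CONSTRAINTS

The lower bounds of Chapter 2 apply to policies that see only the current conditions. We now show that, at regular specifications, memory eliminates the violations of every index $k\ge2$. We then classify what online algorithms can achieve in general.

## 3.1 Model and Preliminaries

The plant is as in Section 2.1. An *ambient path* is a 1-Lipschitz map $\theta:[0,\infty)\to\Omega$. An online algorithm chooses $x(t)\in\mathcal X$ deterministically from the path up to time $t$. It has ramp limit $L$ if $x$ is $L$-Lipschitz on every path. Its initial dispatch may depend on $\theta(0)$.

## 3.2 Algorithm To Remove the Violations of a Learned Model

Algorithm 1 feeds the model a substitute input that stays on the edges of a codebook. Using memory to bypass topological obstructions is a familiar idea in hybrid control [17]. Here Proposition 1 supplies safe edges from a bound on average violation alone.

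**Algorithm 1: Dispatch Along Codebook Edges**

*Data:* a model $\pi$, a codebook $S$ and a period $\Delta$.

1. At each time $i\Delta$, choose $v_i\in N(\theta(i\Delta))$.
2. On $[0,\Delta]$, set $z(t)=v_0$.
3. For $i\ge1$, form the union of the edge graphs of the cells $\operatorname{conv}N(y)$, over all $y$ on the segment from $\theta((i-1)\Delta)$ to $\theta(i\Delta)$. During $[i\Delta,(i+1)\Delta]$, move $z(t)$ at constant speed along a simple path from $v_{i-1}$ to $v_i$ in this graph.
4. Dispatch $x(t)=\pi(z(t))$.

**Theorem 3.** *For every $\delta>0$, there are $c,C_\delta>0$ with the following property. Let $\pi$ be $L$-Lipschitz with $L\ge1$, $\operatorname{cost}(\pi)\le b$ and $\operatorname{viol}_r(\pi)\le c/L$. For suitable $S$ and $\Delta$, Algorithm 1:*

*(a) has ramp limit $C_\delta L$;*

*(b) keeps $h(\theta(t),x(t))\le r+\delta$ at all times on every ambient path;*

*(c) on a random ambient path, has expected cost at most $b+\delta$ at every time at which $\theta(t)$ has density $\rho$.*

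*In particular, for every regular specification of index at least $2$, some online algorithm with a finite ramp limit satisfies (b) and (c) with $\delta=0$.*

*Proof of Theorem 3.* Proposition 1(ii) gives a 2-scaffold for $p+\delta/2$ that uses $\pi$. Its radius $\tau$ and a bound on $|S|$ depend only on $\delta$ and the problem data. Take $\Delta\le\tau/2$.

The path in Step 3 exists. Each $N(y)$ lies on a sphere, so it is the vertex set of its hull, and the edge graph of a polytope is connected. Moreover, $N(y')\subset N(y)$ for $y'$ near $y$, so the union of these graphs along a segment is connected. Each edge used is an active cell, as one sees by moving $y$ slightly in a direction that exposes it.

The path has length at most $2\tau|S|$, so the dispatch speed is at most $2\tau|S|L/\Delta$. Also $|z(t)-\theta(t)|\le\tau+2\Delta\le2\tau$, and the scaffold gives (b).

If $\theta(t)$ is more than $2\Delta$ from every bisector of two codewords, then $z(t)=v(\theta(t))$. Its expected cost is therefore at most $\operatorname{cost}_S(\pi)+C|S|^2\Delta$. Choosing $\Delta$ small in terms of $\delta$ proves (c) and (a).

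For the last claim, choose $\delta$ so that $p-\delta$ is regular with the same index. Theorem 1 gives $V(L;p-\delta)=O(L^{-2})$, so the hypothesis holds at $p-\delta$ for large $L$. □

## 3.3 General Bounds on the Online Violation Rate

We now ignore cost, and define

$$V_{\rm on}(L;r)=\inf_{\mathsf{ALG}}\ \sup_\theta\ \limsup_{T\to\infty}\frac1T\int_0^T\ell\big(h(\theta(t),x(t))-r\big)\,dt,$$

where the infimum is over online algorithms with ramp limit $L$. Let $r_1=\max_\theta\min_xh(\theta,x)$. Let $r_2\ge r_1$ be the infimum of the limits $r$ for which some online algorithm with a finite ramp limit is always feasible. The next proof uses a finite safety game, a standard tool in symbolic control [22].

**Theorem 4.** *If $r<r_1$, then $V_{\rm on}(L;r)\ge\ell(r_1-r)>0$. If $r_1<r<r_2$, then $V_{\rm on}(L;r)=\Theta(1/L)$ as $L\to\infty$. If $r>r_2$, then $V_{\rm on}(L;r)=0$ for all large $L$.*

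*Proof of Theorem 4.* A constant ambient path proves the first claim, and the last follows from the definition of $r_2$.

Let $r>r_1$. Choose $a$ so that moving $\theta$ by at most $a$ changes $h$ by at most $r-r_1$. Every $a$ time units, move at full speed toward a minimizer of $h(\theta(t),\cdot)$. Violations occupy at most $\operatorname{diam}(\mathcal X)/L$ time per period, so $V_{\rm on}=O(1/L)$.

For the lower bound, let $r<r_2$, $\eta=(r_2-r)/5$ and $q=r+3\eta$. Choose a new $a$ so that moving each argument of $h$ by at most $3a$ changes it by at most $\eta$. Take finite $a$-nets $G\subset\Omega$ and $Y\subset\mathcal X$.

Consider the following game. At position $(v,y)\in G\times Y$, the adversary names $v'\in G$ with $|v'-v|\le3a$. The player must name a chain in $Y$ that starts at $y$, has steps of length at most $3a$, and satisfies $h(v,\cdot)\le q$ throughout. If it ends at $y'$, the new position is $(v',y')$. The player loses when no chain exists.

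Suppose the player can survive forever from some position. The net $G$ is connected under steps of length at most $3a$, so every $v\in G$ occurs in a surviving position. An online algorithm can then round $\theta$ to $G$ every $a$ time units and traverse the player's chain during the next period. After removing repetitions from the chains, its speed is at most $3|Y|$. It keeps $h\le q+\eta<r_2$, contradicting the definition of $r_2$.

The sets of positions from which the player can survive $i$ rounds decrease with $i$ and stabilize within $H=|G||Y|$ rounds. So the adversary wins from every position within $H$ rounds.

Against any online algorithm, play this strategy by moving $\theta$ linearly from $v$ to $v'$ in time $3a$, and rounding the dispatch to $Y$. If $h\le q-\eta$ throughout a round, then rounding a fine sample of the dispatch gives a legal chain. Hence every block of $H$ rounds contains an instant with $h>r+2\eta$. For $L\ge1$, we then have $h>r+\eta$ for the next $a/L$ time units. Repeat this in successive blocks. The resulting intervals overlap at most twice, so

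$$V_{\rm on}(L;r)\ge\frac{\ell(\eta)}{6HL}.\qquad\square$$

## 3.4 Discussion and Future Work

The index tells a designer what faster equipment can buy. In the setting of Theorem 2, doubling a large ramp limit divides the best memoryless violation by asymptotically $2^k$. When $k\ge2$, memory and a sufficiently large finite ramp limit remove the violation altogether. When $r_1<r<r_2$, no deterministic online algorithm improves on order $1/L$ in the worst case. This covers a network followed by a ramp projection, the design suggested in [7].

Our results have three main limitations. They use a continuous-time ramp limit, so a dispatch cannot jump across an infeasible region between samples. The constants can depend very badly on $d$, and Theorem 2 gives no rate of convergence or efficient way to find its codebook. Finally, we have a closed form for $\kappa$ only in special cases such as Proposition 3. Proposition 4 rules out a general procedure for computing the index, but it may be possible to determine it for structured families such as AC power flow or specific co-generation plants.
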